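# A short proof of the functional central limit theorem with mean-uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the functional central limit theorem of Guo and Li. The theorem concerns sequences whose conditional laws range over a convex, weakly compact set of laws on $\mathbb R$ with uniformly integrable second moments. It states that the conditionally centered and normalized partial sums converge to $G$-Brownian motion, when tested against continuous path functionals of linear growth. Both the upper and the lower bound follow from one inequality for discrete martingales, which is proved by backward induction and Taylor's formula. We then transfer the theorem to sublinear expectation spaces, using measures on $\mathbb R^n$ in general and measures on the underlying space under a regularity condition. For Lipschitz functionals and bounded moments of order $p\in(2,3]$, the proof also gives the rate $n^{1/p-1/2}$.

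## 1 Introduction

The law of a random sequence is determined by the conditional law of each term given its predecessors. For a classical i.i.d. sequence all these conditional laws equal one fixed measure. Under model uncertainty they are only required to belong to a fixed set $\mathcal P_0$, and one studies the largest expectation compatible with this requirement. When the members of $\mathcal P_0$ are centered and have uniformly integrable second moments, Peng's central limit theorem (CLT) [8] identifies the limit of the normalized sums as a $G$-normal distribution.

Peng's proof uses regularity theory for a nonlinear heat equation. Under stronger moment assumptions, Krylov [5] obtained error bounds by mollifying value functions, and Song [10] recently improved the rate in the non-degenerate case. These results concern functions of the terminal sum. For functionals of the whole path, Zhang [12] proved an invariance principle starting from Peng's CLT. Dolinsky, Nutz and Soner [2] approximated the $G$-expectation by discrete martingales using weak convergence, and Dolinsky [1] did so using a strong approximation theorem based on the coupling of Sakhanenko [9].

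Guo and Li [3, Theorem 3.1] (see also Li [7]) allowed the mean to be uncertain and centered each term by its conditional expectation. Their proof follows the plan of [2]. For the upper bound they truncate, establish tightness, and identify the quadratic variation of every limit point by a law of large numbers. For the lower bound they use the martingale CLT, the stability of stochastic integrals, and the density theorem of [2] for Brownian integrals with continuous integrands.

The proof given here needs none of these steps. Proposition 3.1 says that, up to a Lindeberg error, a martingale with conditional variances in an interval cannot achieve a larger expected Lipschitz payoff than a walk that switches between two prescribed laws having the extreme variances. Taking the two laws to be Gaussian gives the upper bound. Taking them from $\mathcal P_0$ gives the lower bound. Beyond basic measure and martingale theory, the only inputs are the Burkholder–Davis–Gundy inequality and Kolmogorov's tightness criterion, and these are applied only to the limiting martingales.

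Several ideas are borrowed. The one-step Taylor comparison is Lindeberg's. Mollifying a dynamic programming inequality is Krylov's method [5]. Using a single martingale comparison in both directions, together with backward induction, follows Dolinsky [1]. The additional ingredient is the regularization (3.4), which minimizes over small perturbations of the past and averages over small perturbations of the present. It was suggested by the coupling in [1, 9], which it replaces, and it resembles Krylov's "shaking" [4]. It allows Taylor's formula to act directly on path functionals, with no reduction to finite-dimensional distributions.

Section 2 sets up the model, and Section 3 proves the theorem. Section 4 transfers it to sublinear expectation spaces. Section 5 contains two applications and an example showing that one formulation of the transfer in [3] needs an extra hypothesis.

## 2 The model on the canonical space

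### 2.1 Sequences defined by kernels

Let $\mathcal P_0$ be a non-empty, convex and weakly compact set of probability measures on $\mathbb R$ such that
$$\lim_{\lambda\to\infty}\ \sup_{\mu\in\mathcal P_0}\int (x^2-\lambda)^+\,\mu(dx)=0. \tag{2.1}$$
Let $X_1,X_2,\dots$ be the coordinates on $\mathbb R^{\mathbb N}$, and let $\mathcal F_k=\sigma(X_1,\dots,X_k)$, with $\mathcal F_0$ trivial. By the Ionescu-Tulcea theorem, any sequence of Borel kernels $\kappa_k(x_1,\dots,x_{k-1},\cdot)\in\mathcal P_0$, $k\ge1$, defines a law under which $\kappa_k$ is the conditional law of $X_k$ given $\mathcal F_{k-1}$. We denote the set of these laws by $\mathcal P$.

Write $m(\mu)$ and $v(\mu)$ for the mean and variance of $\mu$, and $\mu^{(n)}$ for the image of $\mu$ under $x\mapsto (x-m(\mu))/\sqrt n$. For $P\in\mathcal P$, define $S^{(n)}_P=(S_0,\dots,S_n)$ by
$$S_k=\frac1{\sqrt n}\sum_{j=1}^k\big(X_j-E_P[X_j\mid\mathcal F_{j-1}]\big). \tag{2.2}$$
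This is a $P$-martingale, and its $k$-th increment has conditional law $\kappa_k^{(n)}$ given $\mathcal F_{k-1}$.

### 2.2 Upper and lower variances

With $c$ ranging over $[\inf_{\mathcal P_0} m,\sup_{\mathcal P_0} m]$, set
$$\underline V(X_1)=\min_c\inf_{\mu\in\mathcal P_0}\int(x-c)^2\mu(dx),\qquad \overline V(X_1)=\min_c\sup_{\mu\in\mathcal P_0}\int(x-c)^2\mu(dx).$$
We abbreviate $a=\underline V(X_1)$, $b=\overline V(X_1)$ and $\Theta=[a,b]$. The case $a=0$ is allowed. The next fact is known (Walley [11], Li, Li and Yuan [6]), and we include a direct proof.

**Proposition 2.1.** *There are $\mu_0,\mu_1\in\mathcal P_0$ such that $a=v(\mu_0)\le v(\mu)\le v(\mu_1)=b$ for all $\mu\in\mathcal P_0$.*

*Proof.* By (2.1), $v$ is weakly continuous on $\mathcal P_0$, so it has a minimizer $\mu_0$ and a maximizer $\mu_1$. The identity $\int(x-c)^2d\mu=v(\mu)+(m(\mu)-c)^2$ gives $a=v(\mu_0)$ and $b\ge v(\mu_1)$. For $\mu\in\mathcal P_0$ and $0<t<1$, convexity gives
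$$v(\mu_1)\ge v\big((1-t)\mu_1+t\mu\big)=(1-t)v(\mu_1)+tv(\mu)+t(1-t)\big(m(\mu)-m(\mu_1)\big)^2 .$$
Subtract $(1-t)v(\mu_1)$, divide by $t$ and let $t\downarrow0$. We obtain $\int(x-m(\mu_1))^2d\mu\le v(\mu_1)$, so $b\le v(\mu_1)$. ∎

## 3 The functional CLT on the canonical space

### 3.1 The $G$-expectation

Let $\Omega_0$ be the space of continuous paths on $[0,1]$ starting at $0$, with supremum norm $\|\cdot\|$ and canonical process $B$. For $x=(x_0,\dots,x_n)$ with $x_0=0$, let $\hat x\in\Omega_0$ be the linear interpolation of the points $(k/n,x_k)$.

Let $\mathcal P_\Theta$ be the set of laws $Q$ under which $B$ is a martingale with absolutely continuous quadratic variation and $d\langle B\rangle_t/dt\in\Theta$, $Q\times dt$-a.e. As in [2, 3], the $G$-expectation is
$$\mathbb E^{\mathcal P_\Theta}[\varphi]=\sup_{Q\in\mathcal P_\Theta}E_Q[\varphi].$$

Below, $K$ denotes constants depending only on $b$. For $Q\in\mathcal P_\Theta$, the Burkholder–Davis–Gundy inequality gives
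$$E_Q\Big[\sup_{s\le u\le t}|B_u-B_s|^4\Big]\le K(t-s)^2. \tag{3.1}$$
Hence $\mathcal P_\Theta$ is tight, by Kolmogorov's criterion. The sampled path $B^{(n)}=(B_{k/n})_{0\le k\le n}$ is a martingale whose increments have conditional variances in $[a/n,b/n]$, and
$$\sum_{k=1}^nE_Q|B_{k/n}-B_{(k-1)/n}|^3\le Kn^{-1/2},\qquad E_Q\big\|B-\widehat{B^{(n)}}\big\|\le Kn^{-1/4}. \tag{3.2}$$
Both bounds follow from (3.1) and Jensen's inequality. For the second, note that the fourth power of the norm is at most $16\sum_k\sup_{(k-1)/n\le u\le k/n}|B_u-B_{(k-1)/n}|^4$.

### 3.2 A comparison inequality

Let $\nu_0,\nu_1$ be centered laws on $\mathbb R$ with finite variance. We call $Z=(Z_0,\dots,Z_n)$ a *$(\nu_0,\nu_1)$-walk* if $Z_0=0$ and there are Borel maps $i_k:\mathbb R^{k+1}\to\{0,1\}$ such that, given $Z_0,\dots,Z_k$, the increment $Z_{k+1}-Z_k$ has law $\nu_{i_k(Z_0,\dots,Z_k)}$. The maps $i_k$ determine the law of $Z$. For $\varepsilon>0$, put
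$$r_\varepsilon(y)=\min\{y^2/\varepsilon,\ |y|^3/\varepsilon^2\}.$$

**Proposition 3.1.** *Let $M=(M_0,\dots,M_n)$ be a martingale for a filtration $(\mathcal G_k)$, with $M_0=0$ and*
$$v(\nu_0)\le E[(M_k-M_{k-1})^2\mid\mathcal G_{k-1}]\le v(\nu_1),\qquad 1\le k\le n.$$
*Let $f:\mathbb R^{n+1}\to\mathbb R$ be $1$-Lipschitz for the maximum norm. Then there is a $(\nu_0,\nu_1)$-walk $Z$ such that, for every $\varepsilon>0$,*
$$E f(M)\le Ef(Z)+2\varepsilon+2\sum_{k=1}^nE\,r_\varepsilon(M_k-M_{k-1})+2n\max_{i=0,1}\int r_\varepsilon\,d\nu_i. \tag{3.3}$$

*Proof.* **Step 1: the best walk.** Set $h_n=f$. For $k<n$ and $x=(x_0,\dots,x_k)$, set
$$h_k(x)=\max_{i=0,1}\int h_{k+1}(x,x_k+y)\,\nu_i(dy).$$
By backward induction, each $h_k$ is $1$-Lipschitz for the maximum norm. Let $i_k(x)$ be the smallest maximizing index, and let $Z$ be the corresponding walk. Then $h_k(Z_0,\dots,Z_k)$ is a martingale, so $Ef(Z)=h_0(0)$.

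**Step 2: regularization.** Let $\rho(u)=\varepsilon^{-2}(\varepsilon-|u|)^+$, a probability density on $[-\varepsilon,\varepsilon]$. With $w_0=h_0$, define
$$\begin{aligned}
w_k(x_0,\dots,x_{k-1},t)&=\min\big\{h_k(z_0,\dots,z_{k-1},t):\ |z_j-x_j|\le\varepsilon\text{ for all }j<k\big\},\\
g_k(x_0,\dots,x_k)&=\int w_k(x_0,\dots,x_{k-1},x_k+u)\,\rho(u)\,du .
\end{aligned} \tag{3.4}$$
These functions are again $1$-Lipschitz. No coordinate is moved by more than $\varepsilon$, so $|g_k-h_k|\le\varepsilon$. We claim that, for $k<n$,
$$\int g_{k+1}(x,x_k+y)\,\nu_i(dy)\le g_k(x),\qquad x\in\mathbb R^{k+1},\ i=0,1. \tag{3.5}$$
Let $z=(z_0,\dots,z_{k-1})$ be admissible in (3.4), and let $|u|\le\varepsilon$. Then $(z,x_k+u)$ is within $\varepsilon$ of $x$, so it is admissible in the definition of $w_{k+1}(x,\cdot)$. Therefore
$$h_k(z,x_k+u)\ge\int h_{k+1}(z,x_k+u,x_k+u+y)\,\nu_i(dy)\ge\int w_{k+1}(x,x_k+u+y)\,\nu_i(dy).$$
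Minimizing over $z$ and integrating against $\rho(u)\,du$ proves (3.5).

**Step 3: Taylor's formula.** Fix $x\in\mathbb R^{k+1}$, and write $F(y)=g_{k+1}(x,x_k+y)$ and $w(y)=w_{k+1}(x,x_k+y)$. Since $F=w*\rho$, the function $F$ is $C^2$ with
$$F''(y)=\varepsilon^{-2}\big(w(y+\varepsilon)-2w(y)+w(y-\varepsilon)\big).$$
Thus $|F''|\le2/\varepsilon$, and $F''$ is $4/\varepsilon^2$-Lipschitz. For every centered law $\nu$ with finite variance, Taylor's formula gives
$$\Big|\int F\,d\nu-F(0)-\tfrac12F''(0)\,v(\nu)\Big|\le2\int r_\varepsilon\,d\nu .$$
Suppose that $v(\nu_0)\le v(\nu)\le v(\nu_1)$. Take $i=1$ if $F''(0)\ge0$ and $i=0$ otherwise, so that $F''(0)v(\nu)\le F''(0)v(\nu_i)$. Applying the last estimate to $\nu$ and to $\nu_i$, and then (3.5), we find
$$\int g_{k+1}(x,x_k+y)\,\nu(dy)\le g_k(x)+2\int r_\varepsilon\,d\nu+2\max_{i=0,1}\int r_\varepsilon\,d\nu_i .$$
Now let $x=(M_0,\dots,M_k)$, and let $\nu$ be the conditional law of $M_{k+1}-M_k$ given $\mathcal G_k$. Take expectations and sum over $0\le k<n$. Since $f\le g_n+\varepsilon$ and $g_0(0)\le Ef(Z)+\varepsilon$, we obtain (3.3). ∎

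### 3.3 The theorem with mean-uncertainty

**Theorem 3.2** (Guo and Li [3, Theorem 3.1]). *Let $\mathcal P_0$ be non-empty, convex and weakly compact, and assume (2.1). If $\varphi:\Omega_0\to\mathbb R$ is continuous and $|\varphi(\omega)|\le C(1+\|\omega\|)$ for some $C>0$, then*
$$\lim_{n\to\infty}\ \sup_{P\in\mathcal P}E_P\Big[\varphi\big(\widehat{S_P^{(n)}}\big)\Big]=\mathbb E^{\mathcal P_\Theta}[\varphi],\qquad \Theta=[\underline V(X_1),\overline V(X_1)]. \tag{3.6}$$

*Proof.* Denote the supremum on the left by $U_n(\varphi)$ and the right side by $U(\varphi)$. Put
$$\ell_n(\varepsilon)=n\sup_{\mu\in\mathcal P_0}\int r_\varepsilon\,d\mu^{(n)}.$$
We first show that every $1$-Lipschitz $\varphi$ satisfies
$$|U_n(\varphi)-U(\varphi)|\le2\varepsilon+2\ell_n(\varepsilon)+K\big(\varepsilon^{-2}n^{-1/2}+n^{-1/4}\big). \tag{3.7}$$
Let $f(x_0,\dots,x_n)$ be the value of $\varphi$ at the interpolation of $(0,x_1,\dots,x_n)$. It is $1$-Lipschitz for the maximum norm.

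**Upper bound.** Fix $P\in\mathcal P$. By Proposition 2.1, we may apply Proposition 3.1 to $M=S_P^{(n)}$, with $\nu_0=\mathcal N(0,a/n)$ and $\nu_1=\mathcal N(0,b/n)$. This gives
$$E_Pf(S_P^{(n)})\le Ef(Z)+2\varepsilon+2\ell_n(\varepsilon)+K\varepsilon^{-2}n^{-1/2}.$$
Let $W$ be a Brownian motion, and put $\sigma_0=\sqrt a$, $\sigma_1=\sqrt b$. Define $N_0=0$ and, successively for $t\in[k/n,(k+1)/n]$,
$$N_t=N_{k/n}+\sigma_{i_k(N_0,N_{1/n},\dots,N_{k/n})}\,(W_t-W_{k/n}).$$
The law of $N$ belongs to $\mathcal P_\Theta$, and $(N_{k/n})_{k\le n}$ has the law of $Z$. By (3.2), $Ef(Z)\le U(\varphi)+Kn^{-1/4}$. Taking the supremum over $P$ gives one half of (3.7).

**Lower bound.** Fix $Q\in\mathcal P_\Theta$. Apply Proposition 3.1 to $M=B^{(n)}$ with $\nu_i=\mu_i^{(n)}$, where $\mu_0,\mu_1$ come from Proposition 2.1. Together with (3.2), this gives
$$E_Q[\varphi]\le Ef(Z)+2\varepsilon+2\ell_n(\varepsilon)+K\big(\varepsilon^{-2}n^{-1/2}+n^{-1/4}\big).$$
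To realize this walk on $\mathbb R^{\mathbb N}$, set $Y_0=0$ and
$$I_k=i_k(Y_0,\dots,Y_k),\qquad Y_{k+1}=Y_k+\frac{X_{k+1}-m(\mu_{I_k})}{\sqrt n},\qquad 0\le k<n.$$
Each $I_k$ is a Borel function of $X_1,\dots,X_k$. Hence the kernels $\kappa_{k+1}=\mu_{I_k}$ for $k<n$, and $\kappa_{k+1}=\mu_0$ for $k\ge n$, define a law $P\in\mathcal P$. Under $P$ we have $E_P[X_{k+1}\mid\mathcal F_k]=m(\mu_{I_k})$. Thus $S^{(n)}_P=Y$, and $Y$ has the law of $Z$. It follows that $Ef(Z)\le U_n(\varphi)$, which completes the proof of (3.7).

For every $\lambda>0$,
$$\ell_n(\varepsilon)\le\frac{\lambda b}{\varepsilon^2\sqrt n}+\frac1\varepsilon\sup_{\mu\in\mathcal P_0}\int_{|x-m(\mu)|>\lambda}(x-m(\mu))^2\,\mu(dx).$$
The means are bounded, so (2.1) implies that the last term vanishes as $\lambda\to\infty$. Hence $\ell_n(\varepsilon)\to0$ for fixed $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\to0$ in (3.7) proves (3.6) for $1$-Lipschitz $\varphi$, and by scaling for all Lipschitz $\varphi$.

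**Continuous functionals.** For $\varphi$ as in the theorem and $j>C$, let
$$\varphi_j^-(\omega)=\inf_{\eta\in\Omega_0}\{\varphi(\eta)+j\|\omega-\eta\|\},\qquad \varphi_j^+(\omega)=\sup_{\eta\in\Omega_0}\{\varphi(\eta)-j\|\omega-\eta\|\}.$$
These functions are $j$-Lipschitz and bounded in absolute value by $C(1+\|\omega\|)$. We have $\varphi_j^-\le\varphi\le\varphi_j^+$, and $d_j=\varphi_j^+-\varphi_j^-\downarrow0$ pointwise because $\varphi$ is continuous. For compact $A\subset\Omega_0$, the Cauchy–Schwarz inequality and (3.1) give
$$U(d_j)\le\max_Ad_j+CK\sup_{Q\in\mathcal P_\Theta}Q(A^c)^{1/2}.$$
By Dini's theorem and the tightness of $\mathcal P_\Theta$, it follows that $U(d_j)\to0$. By the Lipschitz case, $U(\varphi)$ and all limit points of $U_n(\varphi)$ lie in $[U(\varphi_j^-),U(\varphi_j^+)]$. This interval has length at most $U(d_j)$, and (3.6) follows. ∎

## 4 The functional CLT on a sublinear expectation space

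### 4.1 Preliminaries

Let $\mathcal H$ be a linear space of real functions on a set $\Omega$, closed under composition with Lipschitz functions of finitely many variables. A *sublinear expectation* $\hat{\mathbb E}:\mathcal H\to\mathbb R$ is monotone, constant preserving, subadditive and positively homogeneous. It is *regular* if $\xi_j\downarrow0$ implies $\hat{\mathbb E}[\xi_j]\downarrow0$.

In this section $(X_k)\subset\mathcal H$ is i.i.d. in Peng's sense [8]. That is, for all $k$ and all bounded Lipschitz $f$ on $\mathbb R^k$,
$$\hat{\mathbb E}[f(X_1,\dots,X_k)]=\hat{\mathbb E}[\bar f(X_1,\dots,X_{k-1})],\qquad\text{where }\ \bar f(x)=\hat{\mathbb E}[f(x,X_1)]. \tag{4.1}$$
Put $\mathcal H_n=\{f(X_1,\dots,X_n):f\in C_{b.Lip}(\mathbb R^n)\}$. We consider three sets of probability measures:

- $\mathcal R_n$ consists of those $R$ on $\mathbb R^n$ with $\int f\,dR\le\hat{\mathbb E}[f(X_1,\dots,X_n)]$ for all $f\in C_{b.Lip}(\mathbb R^n)$.
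- $\mathcal P_*$ consists of those $P$ on $(\Omega,\sigma(\mathcal H))$ with $E_P\le\hat{\mathbb E}$ on $\mathcal H$.
- $\mathcal P_*^{(n)}$ consists of those $P$ on $(\Omega,\sigma(\mathcal H_n))$ with $E_P\le\hat{\mathbb E}$ on $\mathcal H_n$.

We use the following standard extension principle.

**(E)** *Let $q$ be a regular sublinear expectation on a vector lattice $\mathcal L$ of functions containing the constants. Any linear functional on a subspace of $\mathcal L$ that is dominated by $q$ is given by a probability measure $P$ on $\sigma(\mathcal L)$ with $E_P\le q$ on $\mathcal L$.*

Indeed, the Hahn–Banach theorem provides a dominated extension to $\mathcal L$. Domination makes it positive, normalized and continuous along sequences decreasing to $0$, so the Daniell–Stone theorem applies.

Set $\mathcal P_0=\mathcal R_1$. The functional $q(f)=\hat{\mathbb E}[f(X_1)]$ on $C_{b.Lip}(\mathbb R)$ is regular, by Dini's theorem and the bound
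$$|q(f)|\le\max_{[-\lambda,\lambda]}|f|+\|f\|_\infty\,\hat{\mathbb E}[|X_1|]/\lambda.$$
Applying (E) to $tf\mapsto tq(f)$ shows that $\mathcal P_0$ is non-empty and that $q(f)=\max_{\mu\in\mathcal P_0}\int f\,d\mu$. The set $\mathcal P_0$ is convex and weakly closed. It is weakly compact because $\int|x|\,d\mu\le\hat{\mathbb E}[|X_1|]$ on $\mathcal P_0$.

Since $X_1^2$ need not lie in $\mathcal H$, we read moments of $X_1$ as suprema over $\mathcal P_0$. The assumption
$$\lim_{\lambda\to\infty}\hat{\mathbb E}[(X_1^2-\lambda)^+]=0 \tag{4.2}$$
is then (2.1), and the upper and lower variances are those of Section 2.2. If $X_1^2\in\mathcal H$ and (4.2) holds for the original functional, truncation shows that (2.1) holds and that both readings give the same variances.

### 4.2 Transfer of the theorem

Let $\mathcal P$ be built from $\mathcal P_0=\mathcal R_1$ as in Section 2.1. We need only a finite-dimensional form of the representation theorem in [3].

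**Proposition 4.1.** *The set $\mathcal R_n$ consists exactly of the laws of the first $n$ coordinates under $\mathcal P$. If $\hat{\mathbb E}$ is regular on $\mathcal H$ (respectively on $\mathcal H_n$), then $\mathcal R_n$ is also the set of laws of $(X_1,\dots,X_n)$ under $\mathcal P_*$ (respectively under $\mathcal P_*^{(n)}$).*

*Proof.* A kernel with values in $\mathcal P_0$ satisfies $\int f(x,y)\,\kappa_k(x,dy)\le\bar f(x)$, and $\bar f$ is bounded and Lipschitz. By (4.1) and induction, the marginals of $\mathcal P$ lie in $\mathcal R_n$.

Conversely, disintegrate $R\in\mathcal R_n$ into kernels $\kappa_1,\dots,\kappa_n$. For $f\in C_{b.Lip}(\mathbb R)$ and $0\le g\in C_{b.Lip}(\mathbb R^{k-1})$, (4.1) gives
$$\int g(x_1,\dots,x_{k-1})\big(f(x_k)-q(f)\big)\,dR\le\hat{\mathbb E}\big[g(X_1,\dots,X_{k-1})\big(f(X_k)-q(f)\big)\big]=0 .$$
So $\int f\,d\kappa_k\le q(f)$ holds $R$-a.s. for each $f$. The complement of $\mathcal P_0$ is the union of the open sets $\{\mu:\int f\,d\mu>q(f)\}$. Countably many of them suffice, since the space of laws on $\mathbb R$ is separable and metrizable. Hence $\kappa_k\in\mathcal P_0$ almost surely. Use a fixed member of $\mathcal P_0$ on the exceptional null sets and for $k>n$. The resulting law in $\mathcal P$ has marginal $R$.

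For the second assertion, the law of $(X_1,\dots,X_n)$ under a dominated measure lies in $\mathcal R_n$ by definition. Given $R\in\mathcal R_n$, the linear functional $f(X_1,\dots,X_n)\mapsto\int f\,dR$ is well defined on $\mathcal H_n$, because $f(X_1,\dots,X_n)=0$ forces $\pm\int f\,dR\le0$. It is dominated by $\hat{\mathbb E}$, so (E) applies with $\mathcal L=\mathcal H$ or $\mathcal L=\mathcal H_n$. ∎

**Theorem 4.2.** *Let $(X_k)$ be i.i.d. on $(\Omega,\mathcal H,\hat{\mathbb E})$ and satisfy (4.2), and let $\varphi$ be continuous with linear growth. Then (3.6) holds with $\mathcal P$ replaced by any of the following:*

1. *$\mathcal R_n$, with no regularity assumption, the sums (2.2) being formed from the coordinates of $\mathbb R^n$;*
2. *$\mathcal P_*$, if $\hat{\mathbb E}$ is regular on $\mathcal H$;*
3. *$\mathcal P_*^{(n)}$, if $\hat{\mathbb E}$ is regular on each $\mathcal H_n$.*

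*Proof.* The expectation in (3.6) depends only on the law of $(X_1,\dots,X_n)$. By Proposition 4.1, each of the three suprema equals $U_n(\varphi)$. Apply Theorem 3.2. ∎

**Remark 4.3.** In [3, Section 4.3], statement 3 appears without its hypothesis, since regularity on functions of $X_1,\dots,X_n$ is taken there to be automatic. By the Dini argument above, it is automatic when $(X_1,\dots,X_n)$ has closed range. Example 5.2 shows that the hypothesis cannot simply be dropped. Statement 1 is the version valid on every sublinear expectation space.

## 5 Applications and an example

### 5.1 A rate of convergence

**Corollary 5.1.** *In the setting of Theorem 3.2, suppose that $\beta=\sup_{\mu\in\mathcal P_0}\int|x-m(\mu)|^p\,d\mu<\infty$ for some $p\in(2,3]$. Then every $1$-Lipschitz $\varphi:\Omega_0\to\mathbb R$ satisfies*
$$|U_n(\varphi)-U(\varphi)|\le(2\beta+K)\,n^{1/p-1/2},$$
*where $K$ depends only on $\overline V(X_1)$.*

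*Proof.* Take $\varepsilon=n^{1/p-1/2}$ in (3.7). Since $r_\varepsilon(y)\le\varepsilon^{1-p}|y|^p$, we have $\ell_n(\varepsilon)\le\beta\varepsilon$. Since $\varepsilon\ge n^{-1/6}$, both $\varepsilon^{-2}n^{-1/2}$ and $n^{-1/4}$ are at most $\varepsilon$. ∎

For $p=3$ this is the order $n^{-1/6}$ that Krylov [5] obtained for Lipschitz functions of the terminal sum.

### 5.2 The two-armed bandit

Convexity of $\mathcal P_0$ was used only to identify $\overline V(X_1)$ with the largest variance. Without convexity, the same proof gives (3.6) with $\Theta=[\min_{\mathcal P_0}v,\max_{\mathcal P_0}v]$.

Take $\mathcal P_0=\{\mu_L,\mu_R\}$, the reward laws of two arms with finite variances $\sigma_L^2$ and $\sigma_R^2$. Then $\mathcal P$ is the set of laws of the reward sequence under non-randomized strategies, and (3.6) holds with
$$\Theta=[\sigma_L^2\wedge\sigma_R^2,\ \sigma_L^2\vee\sigma_R^2],$$
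whatever the two means are. The interval stated in [3, Section 5.1] can be larger when the means differ, and is then not the correct one for these strategies. For instance, if the arms pay the constants $0$ and $1$, every conditionally centered reward vanishes, although the convex hull of $\mathcal P_0$ has upper variance $1/4$.

### 5.3 An example

**Example 5.2.** Let $\Omega=\mathbb Q^{\mathbb N}$, with coordinates $X_k$. Let $\mathcal H$ consist of the functions $f(X_1,\dots,X_n)$, where $n\ge1$ and $f$ is continuous on $\mathbb R^n$ with polynomial growth. Put
$$\hat{\mathbb E}[f(X_1,\dots,X_n)]=\int f\,d\gamma_n,$$
where $\gamma_n$ is the standard Gaussian law. This functional is well defined and monotone because $\mathbb Q^n$ is dense in $\mathbb R^n$. The sequence $(X_k)$ satisfies (4.1) and (4.2).

Under any $P\in\mathcal P_*^{(n)}$, the rational-valued variable $X_1$ would have a Gaussian law. Hence $\mathcal P_*^{(n)}$ is empty, and the conclusion of Theorem 4.2(3) fails. On the other hand $\mathcal R_n=\{\gamma_n\}$, and Theorem 4.2(1) gives convergence to Brownian motion.
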